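# All the Ambiguities of Square Post-Nonlinear Mixtures With Nowhere-Vanishing Source Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when independence identifies a noiseless post-nonlinear mixture of $K$ sources in $K$ channels, within the class of models whose source densities are continuous and positive on the whole line. We assume that the true densities are locally absolutely continuous, that at most one is Gaussian, and that no channel is isolated. The nonlinearities need only be continuous and strictly monotone. We prove that all nontrivial ambiguities are generated by one explicit transformation of two log-gamma sources. This gives a necessary and sufficient condition for identifiability, an exact condition on the mixing matrix alone, and the bound $3^{K/3}$ on the number of solutions, attained when $3$ divides $K$.**

***Index Terms*—Blind source separation, identifiability, independent component analysis (ICA), log-gamma distribution, post-nonlinear mixture.**

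## I. Introduction

A separation method based on independence is useful only if independent outputs must be the sources. For square linear mixtures, this holds when at most one source is Gaussian [1]. Taleb and Jutten [2] raised the same question for post-nonlinear (PNL) mixtures, where each channel of a linear mixture undergoes an unknown invertible distortion. They treated densities that vanish somewhere, and bounded sources were studied in [3], [4].

Achard and Jutten [5] sought to remove the vanishing condition. Their theorem asserts identifiability for differentiable nonlinearities and $C^1$ densities, with at most one Gaussian source, as soon as every source is mixed somewhere. Zhang and Hyvärinen [6] listed the non-identifiable bivariate PNL causal models and deduced counterexamples to this theorem for triangular $2\times2$ mixtures. They left open what the correct theorem should be. More recent positive results rely on other information, such as redundant channels [7] or kinks in the densities [8].

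We give the correct theorem for nowhere-vanishing densities, the case that motivated [5]. It holds in every dimension, assumes only invertibility of the separating matrix, and lists all the solutions. In particular, the conclusion of [5] can fail even when the mixing matrix has no zero entry, but in this class it holds whenever no source is log-gamma.

Several ingredients are classical. The ambiguity rests on the independence of the sum and the ratio of two gamma variables [9], and log-gamma laws already occur in [6] under the name log-mix-lin-exp. Independence is expressed through mixed derivatives of the log-density, as in [10], [11]. The elimination of unknown functions one direction at a time goes back to Abel and Darmois (see [12]), and smoothing by integration is standard for functional equations [13].

Section II states the model and the theorem. Section III proves a lemma on the channels that contain several sources, and Section IV treats the other channels and concludes.

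## II. Model, Assumptions and Theorem

### A. Model

Let $K\ge2$. A *representation* $\mathcal R$ of the observed vector $X$ consists of independent sources $S_1,\dots,S_K$, an invertible matrix $\mathbf A$, and functions $f_i$, satisfying H2 below, such that

$$X_i=f_i(Z_i),\qquad Z=\mathbf AS. \tag{1}$$

Channel $i$ is *pure* if row $i$ of $\mathbf A$ has exactly one nonzero entry, and *mixed* otherwise.

A separating structure is a second representation $\tilde{\mathcal R}$ of $X$, with sources $Y_k$, matrix $\mathbf B^{-1}$ and functions $g_i^{-1}$. Writing $h_i=g_i\circ f_i$, we have

$$Y=\mathbf BU,\qquad U_i=h_i(Z_i). \tag{2}$$

Two representations are *equivalent* if they differ only by the order of the sources and by affine changes of individual sources and channels. The mixture is *identifiable* if all its representations are equivalent.

### B. Assumptions

Assumption H2 applies to every representation. The others are imposed on $\mathcal R$ only.

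H1) No channel is isolated: a source that is alone in one channel also appears in another.

H2) The functions $f_i$ are continuous and strictly monotone, and the source densities are continuous and positive on $\mathbb R$.

H3) At most one source is Gaussian.

H4) The source densities are locally absolutely continuous.

H1 and H3 are those of [5]. H4 is weaker than the $C^1$ condition used there and allows Laplace sources, for instance.

*Remark 1:* Suppose that the $h_i$ are $C^1$ diffeomorphisms of $\mathbb R$ onto $\mathbb R$, that $\mathbf B$ is invertible, and that the $Y_k$ in (2) are independent. Then the $Y_k$ have continuous positive densities, so every such structure is covered. Vanishing densities and non-surjective $h_i$ are not covered. They admit further ambiguities, such as the case $\omega=0$ of (3) below, which corresponds to Situation II of [6].

*Remark 2:* The Darmois–Skitovich theorem [12, Ch. 3] states that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian. A single shared Gaussian source is impossible, since it gives a cross term in the logarithm of the joint characteristic function near the origin. Under H3, independent linear forms in $S$ therefore share no source. This has two consequences.

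- If all the $h_i$ are affine, then $\mathcal R$ and $\tilde{\mathcal R}$ are equivalent.
- No $X_i$ is independent of the vector of the other observations. Otherwise, the sources of channel $i$ would appear nowhere else. There would be only one of them by invertibility, contrary to H1.

### C. Theorem

Let $G_1,G_2$ be independent gamma variables with unit scale and arbitrary shapes. An affine image of $\log G_1$ is called *log-gamma*. For $\omega>0$, set

$$\eta_\omega(t)=\omega t+\log(1+e^t),\qquad T=\log\frac{G_1}{G_2},\qquad M=\eta_\omega(T),\qquad \Gamma=\log(G_1+G_2).$$

The variables $M$ and $\Gamma$ are independent, and

$$V:=(1+\omega)\log G_2-\omega\log G_1=\Gamma-M. \tag{3}$$

We say that channel $i$ is of type I or type II if the following holds up to equivalence.

- *Type I:* two of the sources are $\log G_1$ and $\log G_2$, we have $Z_i=T$, and these two sources enter the other channels only through multiples of $V$.
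- *Type II:* two of the sources are $M$ and $\Gamma$, we have $Z_i=M$, and these two sources enter the other channels only through multiples of $V$.

By (3), replacing $(\log G_1,\log G_2)$ by $(M,\Gamma)$ and $f_i$ by $f_i\circ\eta_\omega^{-1}$ turns type I into type II without changing $X$. We call this operation a *merge*, and its inverse a *split*. The four sources involved have smooth positive densities with an exponential tail, so both operations preserve H1–H4. Neither changes whether another channel is pure.

**Theorem 1:** Let $\mathcal R$ satisfy H1–H4.

(a) If $\tilde{\mathcal R}$ is another representation and $h_i$ is not affine, then channel $i$ is pure in one of the two representations and of type I in the other. Up to affine changes of variables, $h_i$ is $\eta_\omega$ or $\eta_\omega^{-1}$.

(b) Up to equivalence, exactly one representation $\mathcal R_0$ has no channel of type I. Every representation is obtained from it by splits.

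(c) The mixture is identifiable if and only if $\mathcal R$ has no channel of type I or II.

(d) There are at most $3^{K/3}$ inequivalent representations. Whenever $3$ divides $K$, some mixture attains this bound.

**Corollary 1:** Under H1–H4, the mixture is identifiable if no source is log-gamma.

**Corollary 2:** Let $\mathbf A$ satisfy H1 and put $\mathbf W=\mathbf A^{-1}$. The mixture is identifiable for all sources satisfying H2–H4 if and only if there are no indices $i$ and $j\ne r$ such that

$$\{m:A_{im}\neq0\}\subseteq\{m:W_{mi}\ne0\}=\{j,r\},\qquad A_{ir}W_{ri}\le0. \tag{4}$$

In particular, three nonzero entries in each row of $\mathbf A$ suffice. For $K=2$, the exact condition is $A_{11}A_{12}A_{21}A_{22}<0$.

As an example, take $S_j=\log G_j$ and

$$\mathbf A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad h_1=\eta_1,\qquad h_2=\mathrm{id},\qquad \mathbf B=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

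Then $Y=(M,\Gamma)$ has independent components. Thus Lemma 1 of [5], which requires two nonzero entries in each row of $\mathbf A$, also has exceptions.

## III. Lemma 1

**Lemma 1:** Under H1–H4, all the $h_i$ are $C^\infty$. If channel $i$ is mixed in both representations, then $h_i$ is affine. If $h_i$ is not affine, then $h_l$ is affine for every $l\neq i$ such that $Z_l$ and $Z_i$ are dependent.

### A. Outline and Notation

The range of $f_i$ is the interior of the support of $X_i$, and so is the range of $g_i^{-1}$. Hence $h_i$ is a homeomorphism of $\mathbb R$, which we may take increasing. The laws of $Z_i$ and $U_i$ are equivalent to Lebesgue measure, so $h_i$ preserves null sets and is locally absolutely continuous.

It follows that $p_Z(z)=p_U(h(z))\prod_lh_l'(z_l)$ almost everywhere. By Fubini's theorem, each $h_l'$ agrees almost everywhere with a positive continuous function. Thus the $h_l$ are $C^1$ diffeomorphisms, and everywhere

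$$L(z)=\tilde L(h(z))+\sum_l\log h_l'(z_l),\qquad L(z)=\sum_j\phi_j(w_jz),\quad \tilde L(u)=\sum_k\psi_k(b_ku). \tag{5}$$

Here $w_j$ and $b_k$ are the rows of $\mathbf W$ and $\mathbf B$, and $\phi_j,\psi_k$ are the log-densities of $S_j,Y_k$ up to constants.

When channel $i$ is fixed, we write $t=z_i$ and $x=(z_l)_{l\ne i}$, and we let $D_i$ be the set of $l\ne i$ such that $Z_l$ and $Z_i$ are dependent. If $i$ is pure in $\mathcal R$, then

$$L(t,x)=F(x-at)+\theta(t), \tag{6}$$

where $e^F$ is a probability density and the vector $a$ has support $D_i$. By Remark 2, $a\neq0$. The same description applies to a pure channel of $\tilde{\mathcal R}$.

Sections III-B and III-C prove that the $h_l$ are smooth. We then suppose that a channel mixed in both representations has a nonaffine $h_i$. Section III-D extends the relevant log-densities to complex strips. Section III-E shows that $h_i$ maps one strip conformally onto the other, which gives a contradiction.

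### B. Two Pure Channels

We claim that *if $i$ is pure in $\mathcal R$ and $l\in D_i$ is pure in $\tilde{\mathcal R}$, then $h_i$ and $h_l$ are affine.* This is the configuration studied in [6] under $C^3$ assumptions.

Put $T_1=Z_i$ and $T_2=Z_l/a_l$. Then

$$T_2=T_1+N,\qquad k_1(T_1)=k_2(T_2)+\tilde N,$$

where $N$ is independent of $T_1$, $\tilde N$ is independent of $T_2$, and $k_1,k_2$ are rescalings of $h_i,h_l$. Let $p_1,p_2,\rho$ be the densities of $T_1,T_2,N$, and put $v_1=1/k_1'$, $v_2=1/k_2'$. Being nonzero linear forms in sources, $N$ and $\tilde N$ have densities that are locally bounded away from zero.

1) *There is no $s$ such that $v_2(\cdot+s)=v_1$.* Otherwise, $k_2(\cdot+s)-k_1$ is constant. The event $E=\{T_2>T_1+s\}$ is then determined by $N$, and also by $\tilde N$. It is therefore independent of $T_1$ and independent of $T_2$, and $0<\Pr(E)<1$. So $\arctan T_2-\arctan(T_1+s)$ has the same conditional mean on $E$ and on its complement. This is absurd, since it is positive exactly on $E$.

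2) *The density $\rho$ is smooth.* For an integrable, compactly supported $\varphi$, put

$$\Pi\varphi(y)=\mathbb E\,\varphi\big(k_1^{-1}(k_2(y)+\tilde N)\big)=\mathbb E[\varphi(T_1)\mid T_2=y].$$

Bayes' formula gives $p_2\,\Pi\varphi=(\varphi p_1)*\rho$. If $\varphi$ is absolutely continuous, then $\Pi\varphi$ is locally absolutely continuous and $v_2(\Pi\varphi)'=\Pi(v_1\varphi')$.

By H4, we may take $\varphi=\chi/p_1$ with $\chi\in C_c^\infty$. A nonzero $\chi\ge0$ gives $\Pi\varphi>0$, so $p_2$ is locally absolutely continuous. Differentiating Bayes' formula now yields, with $\beta_m=v_mp_m'/p_m$,

$$v_2\,(\chi'*\rho)-(v_1\chi')*\rho=\beta_2\,(\chi*\rho)-(\beta_1\chi)*\rho\quad\text{for all }\chi.$$

This family of identities is linear in $(v_1,v_2,\beta_1,\beta_2)$ and invariant under their simultaneous translation. It therefore survives convolution of these four functions with a common mollifier. Until the end of step 3, the four symbols denote such mollifications. With $d=v_2(y)-v_1(t)$, we get for every $y$, in the sense of distributions,

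$$-\partial_t\big[d\,\rho(y-t)\big]=(\beta_2(y)-\beta_1(t))\,\rho(y-t). \tag{7}$$

By step 1, for every $s$ there are $t$ and a mollifier such that $d\ne0$ at $y=t+s$. Then (7) is a nonsingular linear differential equation near $s$. Hence $\rho$ is smooth and positive on $\mathbb R$.

3) Call a smooth function $r$ *admissible* if, for every mollifier, $d\cdot r(y-t)$ is a function of $t$ plus a function of $y$. Applying $\partial_t\partial_y$ shows that $m=r'$ then satisfies

$$d\cdot m'(y-t)+\big(v_1'(t)+v_2'(y)\big)\,m(y-t)=0. \tag{8}$$

Near every $s$, one of these equations is nonsingular. So their common solutions are proportional, and a nonzero one never vanishes.

By (7), $\rho'/\rho$ is admissible. Thus $m=(\log\rho)''$ solves (8), and it is nonzero because $\rho$ is integrable. Dividing (8) by $m$ shows that $r=m'/m$ is admissible. Hence $r'$ is a constant multiple of $m$. This gives $r''=rr'$, so $\Lambda=r^2-2r'$ is constant. Moreover $\Lambda\ge0$, since otherwise $r$ would blow up at a finite point.

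Applying $\partial_y-\partial_t$ to $v_1'(t)+v_2'(y)=-d\cdot r(y-t)$ gives $v_2''(y)-v_1''(t)=\Lambda d$. Therefore $v_1$ and $v_2$ solve $v'''=\Lambda v'$.

4) Since $\Lambda$ does not depend on the mollifier, the original $v_1,v_2$ solve the same equation. Each is thus a polynomial of degree at most two, or a combination of $1$ and $e^{\pm\sqrt\Lambda t}$. Each has no zero, and the integral of its reciprocal diverges at both ends because $k_1,k_2$ are onto. So $v_1,v_2$ are constant, which proves the claim.

Two channels that are pure in the same representation are independent. The claim therefore gives the following property.

(P) *If $h_i$ is not affine and $i$ is pure in at least one representation, then every $l\in D_i$ is mixed in both.*

### C. Smoothness of the Nonlinearities

Suppose that all the $h_l$ are $C^n$, $n\ge1$. Fix $i$ and a set $D$ of other channels, and freeze the remaining variables. For $\tilde\chi\in C_c^\infty(\mathbb R^D)$, put

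$$\chi(z_D)=\tilde\chi(h_D(z_D))\prod_{l\in D}h_l'(z_l),\qquad \Xi(t)=\int\chi L\,dz_D,\qquad \Theta(u_i)=\int\tilde\chi\tilde L\,du_D.$$

If a term of $\tilde L$ involves a variable of $D$, translating that variable moves the dependence on $u_i$ into $\tilde\chi$. Its contribution to $\Theta$ is therefore $C^\infty$. Likewise, by H4, such a term of $L$ contributes to $\Xi$ a function with one more continuous derivative than $\chi$.

If $i$ is mixed in both representations, let $D$ contain all the other channels and take $\int\tilde\chi=1$. Then (5) gives $\log h_i'=\Xi-\Theta\circ h_i+\text{const}$, which is $C^n$. So $h_i$ is $C^{n+1}$.

For any other nonaffine $h_i$, take $D=D_i$ and $\int\tilde\chi=0$. The terms involving no variable of $D$ disappear. By (P) and the previous case, $\chi$ is $C^n$. Hence $\Xi=\Theta\circ h_i+\text{const}$, with $\Xi\in C^{n+1}$ and $\Theta\in C^\infty$. It remains to find, for each $t_0$, a choice with $\Theta'(h_i(t_0))\ne0$, or equivalently $\Xi'(t_0)\neq0$.

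If $i$ is pure in $\mathcal R$, then (6) gives

$$\Xi'(t_0)=\int(a\cdot\nabla\chi)\,F(x-at_0)\,dz_D.$$

Our functions $\chi$ are dense among the $C_c^1$ functions with zero integral. If all choices gave zero, the distribution $a\cdot\nabla F$ would be constant on every slice. Then $F$ would be affine on every line parallel to $a$, and $e^F$ would not be integrable. If $i$ is pure in $\tilde{\mathcal R}$, the same argument applies to $\Theta$.

By the inverse function theorem and induction, all the $h_l$ are $C^\infty$. We make no further use of H4, so the two representations now play symmetric roles.

### D. Extension of the Log-Densities to Strips

For the rest of Section III, suppose that $i$ is mixed in both representations and that $h=h_i$ is not affine. Collect the terms of (5) that depend on $t$:

$$P(t,x)=\sum_{j:W_{ji}\neq0}\phi_j(w_jz),\qquad Q(u,x)=\sum_{k:B_{ki}\ne0}\psi_k\Big(B_{ki}u+\sum_{l\neq i}B_{kl}h_l(z_l)\Big).$$

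From now on, $\phi_j$ and $\psi_k$ refer only to these terms. Each of the corresponding rows has a second nonzero entry, because $i$ is mixed. For a continuous function $R$,

$$P(t,x)-Q(h(t),x)=\log h'(t)+R(x). \tag{9}$$

Write the left side as $\sum_{r=1}^{n-1}F_r(\sigma_r(z))$, where each $F_r$ is some $\phi_j$ or $-\psi_k$ and $\sigma_r$ is its argument.

For $r\neq r'$, choose $l\ne i$ and consider the minor $\partial_t\sigma_r\,\partial_l\sigma_{r'}-\partial_l\sigma_r\,\partial_t\sigma_{r'}$. For two rows of the same matrix, choose $l$ so that it is a nonzero constant, or a nonzero constant times $h'h_l'$. For rows $w_j$ and $b_k$, choose $l$ with $W_{jl}\ne0$. The minor is then a nonzero multiple of $h'(t)-\kappa h_l'(z_l)$ for a real $\kappa$. Let $\mathcal C$ be the finite set of these $\kappa$. Call $z$ *regular* if $h'(t)/h_l'(z_l)\notin\mathcal C$ for all $l\neq i$.

1) *If $z$ is regular, each $F_r$ is analytic at $\sigma_r(z)$.* Near $z$, the differential of $\sigma_r$ is not parallel to that of any other argument $w_jz$ or $b_kh(z)$ in (5). Take $\sigma_r$ as a local coordinate and integrate (5) against a bump function in the other coordinates. Each other log-density term becomes smooth in $\sigma_r$, because its argument can be taken as a variable of integration. So $F_r$ is smooth near $\sigma_r(z)$.

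For each $r'\ne r$, the vector $\partial_l\sigma_{r'}\,\partial_t-\partial_t\sigma_{r'}\,\partial_l$, with $l$ chosen above, annihilates $d\sigma_{r'}$ but not $d\sigma_r$. Freeze these $n-2$ vectors at the point considered. Apply their product to (9), followed by $\partial_t\partial_{l_0}$, where $l_0\neq i$ and $\partial_{l_0}\sigma_r\ne0$. The right side vanishes. On the left, $F_r^{(n)}$ is the only derivative of order $n$ of the $F_{r'}$ that survives. Thus, at every regular point,

$$F_r^{(n)}(\sigma_r)=\sum_{r'}\sum_{m=1}^{n-1}c_{rr'm}\,F_{r'}^{(m)}(\sigma_{r'}). \tag{10}$$

The coefficients are rational in the derivatives of orders $1,\dots,n$ of the nonlinearities. Their denominators are products of factors $h'$, $h_l'$ and $h'-\kappa h_l'$.

Fix $x$. By (9), $h'=\exp(\sum_rF_r(\sigma_r)-R(x))$. Hence $h',\dots,h^{(n)}$ are entire functions of the quantities $F_r^{(m)}(\sigma_r)$, $0\le m<n$. By (10), these quantities solve an autonomous analytic differential system in $t$. They are therefore analytic in $t$, and so are $h$ and the $\sigma_r$. Since $\partial_t\sigma_r\ne0$, the assertion follows.

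2) *Each $F_r$ is analytic outside a locally finite set, and $h$ is analytic on $\mathbb R$.* Fix a bounded open interval $I$ on which $h''\ne0$. Let $c\in\mathbb R$ and $W_{jl}\ne0$ with $l\ne i$. Once the other variables are frozen, the equation $w_jz=c$ defines a line $z_l=\lambda t+\mu$ with $\lambda\neq0$.

Suppose that no point of this line with $t\in I$ is regular. Since $h'$ is injective on $I$, the frozen variables exclude only finitely many $t$. By continuity, there is $\kappa\in\mathcal C$ such that

$$h'(t)=\kappa\,h_l'(\lambda t+\mu)\quad\text{for all }t\in I. \tag{11}$$

By injectivity again, two values of $\mu$ satisfying (11) with the same $\kappa$ differ by at least $|\lambda|\,|I|$. So the *singular values* of $\phi_j$, those at which it is not analytic, form a locally finite set. This set is empty if $w_j$ has at least three nonzero entries, because $\mu$ can then vary while $c$ stays fixed. The same holds for $\psi_k$ by symmetry.

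For any $t_0$, almost every $x$ makes all the $\sigma_r(t_0,x)$ nonsingular. Then (9) is an analytic first-order equation for $h$ near $t_0$, so $h$ is analytic at $t_0$.

3) *There are no singular values.* Suppose that $c$ is singular for $\phi_j$. Then $w_j$ has support $\{i,l\}$ and (11) holds, so $h_l$ is analytic on $\lambda I+\mu$. Work in the $(t,z_l)$ plane over this interval. There all the $\sigma_r$ are analytic. So is $R$, as one sees by evaluating (9) at a $t$ that avoids the singular values.

On the segment $z_l=\lambda t+\mu$, $t\in I$, choose a point at which every $\sigma_r$ that is not constant on the segment is nonsingular. An argument that is constant and singular on the segment comes from a row with support $\{i,l\}$. By linear independence, each matrix has at most one such row. Unless $\phi_j$ is analytic at $c$, there are therefore $k$ and $c'$ such that

$$\phi_j(c+s)-\psi_k(c'+y)$$

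is analytic near the chosen point. Here $c+s$ and $c'+y$ are the two arguments, and $s=y=0$ on the segment.

In the coordinates $(s,t)$, write $y=s\,e(s,t)$. By (11), $e(0,t)$ is a nonzero multiple of $h'(t)$, so $e\ne0$ and $e_t\ne0$ near the point. Differentiating in $t$ for $s\ne0$ shows that $y\psi_k'(c'+y)\,e_t/e$ extends analytically. Hence $y\psi_k'(c'+y)$ extends analytically to $y=0$. Its value there is zero, since otherwise $\psi_k$ would have a logarithmic singularity. By continuity, $\psi_k$ is analytic at $c'$, and so $\phi_j$ is analytic at $c$. The argument for $\psi_k$ is symmetric.

4) *Each $F_r$ is holomorphic on a horizontal strip around $\mathbb R$.* Choose a disc $\Delta$, centered on $\mathbb R$ with its real diameter in $I$, on which $h$ and all the $F_r(\sigma_r(\cdot,0))$ are holomorphic and $h'$ is injective. Since $h'(\bar t)=\overline{h'(t)}$, the value $h'(t)$ is nonreal for $t\in\Delta\setminus\mathbb R$. For these $t$ and all real $x$, the denominators in (10) do not vanish.

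Let $\Phi(t,x)$ be the vector of the $F_r^{(m)}(\sigma_r(t,x))$, $1\le m<n$, and fix $x$. By step 3 and compactness, the functions $\Phi(\cdot,\tau x)$, $0\le\tau\le1$, are holomorphic on a common neighborhood of the real diameter of $\Delta$. At nonreal points of this neighborhood, (10) holds by the identity theorem. It gives a linear system

$$\partial_\tau\Phi(t,\tau x)=\mathcal M(t,\tau)\,\Phi(t,\tau x),$$

whose matrix is continuous, and holomorphic in $t$, on $(\Delta\setminus\mathbb R)\times[0,1]$. Solving this system from $\Phi(t,0)$ extends $\Phi(\cdot,x)$ to all of $\Delta$.

The disc does not depend on $x$, and $w_jz$ takes every real value as $x$ varies. So the radii of convergence of $\phi_j$ at real points have a positive lower bound. The same holds for $\psi_k$ by symmetry.

### E. Continuation of the Nonlinearity

Let $\Sigma$ be the largest strip $|\operatorname{Im}t|<\delta$, with $0<\delta\le\infty$, on which all the $\phi_j(W_{ji}t)$ are holomorphic. Define $\tilde\Sigma$ likewise from the $\psi_k(B_{ki}u)$. Put $v=1/h'$, $\tilde v=1/(h^{-1})'$ and $\mathbf C=\mathbf B^{-1}$.

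Differentiation with respect to the $k$th source of $\tilde{\mathcal R}$ is the operator

$$\partial_{y_k}=C_{ik}v\,\partial_t+\sum_{l\ne i}\frac{C_{lk}}{h_l'}\,\partial_l.$$

Choose $k\ne k'$ with $C_{ik}C_{ik'}\neq0$. Then $\partial_{y_k}\partial_{y_{k'}}Q=0$. By (9), $R$ is smooth and $Q_u=v'+vP_t$. We obtain

$$\partial_t(v'+vP_t)+E_1+E_2/v=0, \tag{12}$$

where $E_1(\cdot,x)$ and $E_2(\cdot,x)$ are holomorphic on $\Sigma$ for every real $x$.

By Remark 2, there are $x_0,x_1$ such that $H=P(\cdot,x_1)-P(\cdot,x_0)$ is not constant. By (9), $H=\tilde H\circ h$ with $\tilde H$ holomorphic on $\tilde\Sigma$. Put $q=H'$ and $\tilde q=\tilde H'$.

1) *The function $v$ is algebraic over the field of meromorphic functions on $\Sigma$.* Subtracting (12) at $x_0$ from (12) at $x_1$ gives $v'=-(q'/q)v+a_0+a_1/v$, with $a_0,a_1$ meromorphic. Use this to eliminate $v'$ and $v''$ from (12). The result is

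$$q\,\partial_t\!\left(\frac{P_t-q'/q}{q}\right)v+\sum_{m=0}^3c_mv^{-m}=0,$$

with meromorphic $c_m$. This proves the assertion unless the first coefficient vanishes identically for every $x$.

In that case, $P_t=q'/q+\kappa(x)q$, where $\kappa$ is smooth and $\kappa(x_1)-\kappa(x_0)=1$. The mixed derivative of $P_t$ with respect to two sources of channel $i$ in $\mathcal R$ is zero. This reads

$$(q'/q)''+\kappa(x)q''+\kappa_1(x)q'+\kappa_2(x)q=0$$

for some functions $\kappa_1,\kappa_2$. Subtracting at $x_1$ and $x_0$ gives a linear equation for $q$ with constant coefficients, so $q$ is entire of exponential type. The displayed equation then shows that $(q'/q)''$ is entire, so $q$ has no zeros. Hence $q'/q$ is a constant $\lambda$.

Since $\tilde q\circ h=vq$, we have $(\tilde q'/\tilde q)\circ h=v'+\lambda v$, and therefore $Q_u=\tilde q'/\tilde q+\kappa(x)\tilde q$. The same argument in $\tilde{\mathcal R}$ shows that $\tilde q'/\tilde q$ is a constant $\mu$. Thus $v'+\lambda v=\mu$, and $v$ is entire.

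In both cases, $v$ continues along all paths in $\Sigma$ that avoid a discrete set, and its branches have Puiseux expansions at every point.

2) *If $v$ continues without zeros along a path in $\Sigma$ starting on $\mathbb R$, then the continuation of $h=\int dt/v$ stays in $\tilde\Sigma$.* Otherwise, let $u_0$ be the first boundary point reached. Equation (9) persists up to that point, and $h$ is locally invertible there. The formula $Q=P+\log v-R$ extends $Q(\cdot,x)$, smoothly in $x$, to a disc around $u_0$ that does not depend on $x$.

Applying $\partial_{y_k}$ extends $\psi_k'(B_{ki}u+c)$ to that disc for every real $c$, because the $h_l$ are onto. Together with complex conjugation, this extends all the $\psi_k(B_{ki}u)$ to a strip wider than $\tilde\Sigma$, a contradiction. In particular, the identity $H=\tilde H\circ h$ persists along such paths.

3) *The function $v$ is holomorphic on $\Sigma$, with at most simple zeros.* Consider a branch at $t_0\in\Sigma$, with leading exponent $\alpha\in\mathbb Q$ in $\tau=t-t_0$. Equation (12) reads

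$$v''+(vP_t)'+E_1=-E_2/v.$$

- If $\alpha<1$ and $\alpha\ne0$, the left side has order $\alpha-2$. The right side has order at least $-\alpha>\alpha-2$, which is impossible.
- If $\alpha>1$, then $h=\zeta(1+o(1))$ with $\zeta=c\tau^{1-\alpha}$ and $c\neq0$, uniformly on sectors of any bounded opening. By Rouché's theorem on the discs $|\zeta-u|<|u|/2$, the continuation of $h$ near $t_0$ takes every sufficiently large complex value $u$. By step 2, $\tilde\Sigma=\mathbb C$ and $\tilde H$ is bounded near infinity. So $\tilde H$ is constant, a contradiction.
- If $\alpha\in\{0,1\}$, suppose that the expansion has a smallest noninteger exponent $\nu$. When $\alpha=1$, the left side has order greater than $-1$, so $E_2(t_0)=0$. In both cases, $v''$ contains a nonzero term $\tau^{\nu-2}$, while the noninteger exponents of all the other terms are at least $\nu-1$. This is impossible.

Every branch is thus holomorphic, and the monodromy theorem proves the assertion. By symmetry, $\tilde v$ is holomorphic on $\tilde\Sigma$.

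4) *The function $v$ has no zero.* Suppose that $v(t_0)=0$ and put $c=1/v'(t_0)$. Then $h-c\log(t-t_0)$ is holomorphic near $t_0$, so $e^{h/c}$ is a local coordinate there. Continuation around $t_0$ covers a half-plane on which $\operatorname{Re}(u/c)$ is sufficiently negative. By step 2, $\tilde\Sigma=\mathbb C$.

On this half-plane, the inverse $t(u)$ has period $2\pi\mathrm ic$ and stays near $t_0$. By continuation,

$$\tilde H(u)=H(t(u)),\qquad 1/\tilde v(u)=v(t(u))=O(|e^{u/c}|).$$

If $\operatorname{Re}c\ne0$, the half-plane contains a real half-line on which $(h^{-1})'=1/\tilde v$ decays exponentially. This contradicts the surjectivity of $h^{-1}$. If $\operatorname{Re}c=0$, the entire function $\tilde H$ has a real period and is bounded on a horizontal half-plane. By conjugation, it is also bounded on the mirror half-plane. It is then bounded on $\mathbb C$, hence constant, again a contradiction.

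5) By steps 2–4 and symmetry, $h:\Sigma\to\tilde\Sigma$ and $h^{-1}:\tilde\Sigma\to\Sigma$ are holomorphic and mutually inverse. If one domain is $\mathbb C$, so is the other, and $h$ is affine. Otherwise, a real affine change makes $h$ an automorphism of a strip with $h(0)=0$ and $h'(0)>0$. It is then the identity, by uniqueness in the Riemann mapping theorem.

This contradiction proves the second assertion of Lemma 1. The third follows from the second and (P). ∎

## IV. Proof of Theorem 1

### A. The Nonaffine Channels

Suppose that $h=h_i$ is not affine, so that $v=1/h'$ is not constant. By Lemma 1, channel $i$ is pure in at least one representation. The argument below is symmetric, so we take it to be pure in $\tilde{\mathcal R}$.

By Lemma 1, the $h_l$ with $l\in D_i$ are affine. Hence there is a vector $c\ne0$ such that $(Z_l)_{l\ne i}-c\,h(Z_i)$ is independent of $Z_i$. In other words, $L(t,x)=F(x-c\,h(t))+\theta(t)$ for continuous $F$ and $\theta$.

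Let $\bar w_j$ be $w_j$ without its $i$th entry, and put

$$\gamma_j=\bar w_jc,\qquad \xi_j(t)=W_{ji}v(t)+\gamma_j.$$

The operator $v\partial_t+c\cdot\nabla_x$ annihilates $\nabla_xL$. For every $t$, as distributions in $x$, this gives

$$\sum_{j:\bar w_j\ne0}\xi_j(t)\,\phi_j''(w_jz)\,\bar w_j=0. \tag{13}$$

The $\bar w_j$ span $\mathbb R^{K-1}$, so the $\gamma_j$ are not all zero. Up to a factor, their only linear relation is $\sum_jA_{ij}\bar w_j=0$. No $\phi_j''$ is the zero distribution, by integrability.

If $i$ were also pure in $\mathcal R$, the nonzero $\bar w_j$ would be linearly independent. Their coefficients $\xi_j$ would vanish identically, forcing all the $\gamma_j$ to vanish. So $i$ is mixed in $\mathcal R$, all the $\bar w_j$ are nonzero, and (13) gives distributions $\Omega_t$ such that

$$\xi_j(t)\,\phi_j''(w_jz)=A_{ij}\,\Omega_t(x)\quad\text{for all }j. \tag{14}$$

Since $\sum_jA_{ij}\xi_j=v$ never vanishes, $\Omega_t\ne0$. Thus $\xi_j$ has no zero if $A_{ij}\ne0$. If $A_{ij}=0$, then $\xi_j\equiv0$, and so $W_{ji}=\gamma_j=0$.

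The $\phi_j''$ with $A_{ij}\ne0$ cannot all be constant. Otherwise, (14) would make the $\xi_j$ proportional to one another, hence to $v$, and all the $\gamma_j$ would vanish.

If channel $i$ contained three or more sources, their vectors $\bar w_j$ would be pairwise nonparallel. By (14), $\Omega_t$ would be invariant under translations along two distinct hyperplanes, hence constant. This is the case just excluded. So channel $i$ contains exactly two sources, and we normalize them so that $Z_i=S_1-S_2$. Then $\bar w_1=\bar w_2$, $\gamma_1=\gamma_2\neq0$, and

$$\xi_1(t)\,\phi_1''(s+t)=-\xi_2(t)\,\phi_2''(s). \tag{15}$$

All the translates of $\phi_1''$ are therefore proportional to $\phi_2''$. Hence both distributions are multiples of a single exponential $e^{\lambda s}$, and $\lambda\neq0$ because they are not constant. Integrability gives

$$\phi_j(s)=\alpha_j\lambda s-d_je^{\lambda s}+\text{const},\qquad \alpha_j,d_j>0,\quad j=1,2.$$

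Replace $S_j$ by $\lambda S_j+\log d_j$ and adjust the channels so that $Z_i=S_1-S_2$ still holds. Now $S_j=\log G_j$, and (15) becomes $\xi_1e^t+\xi_2=0$. Put $\omega=W_{2i}$, so that $W_{1i}=1+\omega$. Solving for $h'=1/v$ gives

$$-\gamma_1h'(t)=\omega+\frac{e^t}{1+e^t}=\eta_\omega'(t).$$

As $h$ is a bijection of $\mathbb R$, either $\omega>0$ or $\omega<-1$. Exchanging the two sources and changing the sign of $Z_i$ replaces $\omega$ by $-1-\omega$, so we may assume that $\omega>0$.

Finally, column $i$ of $\mathbf{AW}=\mathbf I$ gives $(1+\omega)A_{l1}+\omega A_{l2}=0$ for $l\ne i$. The other channels therefore contain $S_1,S_2$ only through $V$. Channel $i$ is of type I, and (a) is proved.

### B. The Set of Solutions

A merge increases the number of pure channels. From any representation, finitely many merges thus lead to one with no channel of type I. Let $\mathcal R_0$ and $\tilde{\mathcal R}_0$ be obtained in this way from $\mathcal R$ and $\tilde{\mathcal R}$. Since $\mathcal R_0$ satisfies H1–H4, part (a) shows that the maps relating them are affine. They are equivalent by Remark 2, which proves (b).

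If $\mathcal R$ has no channel of either type, then $\mathcal R=\mathcal R_0$ and no split is possible, so the mixture is identifiable. Otherwise, a merge or a split gives an inequivalent representation. This proves (c).

For (d), note that a channel $i$ of type II determines its pair $(M,\Gamma)$, which indexes the support of column $i$ of $\mathbf W$. The source $\Gamma$ is not alone in any channel, since it always appears with $M$.

A split creates no new channel of type II. Indeed, neither new source is alone in a channel, so neither can play the role of $M$. Neither can play the role of $\Gamma$, since the split channel would contain it without the corresponding $M$.

Group the type II channels of $\mathcal R_0$ according to their source $\Gamma$, and let $n_1,\dots,n_p$ be the sizes of the groups. The groups use disjoint sets of $n_1+1,\dots,n_p+1$ sources. At most one channel can be split in each group, because a split removes $\Gamma$. By (a) and Remark 2, the set of split channels determines the result up to equivalence. Since $n\le3^{n/3}$ for every positive integer $n$, the number of classes is at most

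$$\prod_{m=1}^p(n_m+1)\le3^{\sum_m(n_m+1)/3}\le3^{K/3}.$$

For equality, take $Z=(M,M',\Gamma-M-M')$, where $M'$ is a copy of $M$ independent of $(M,\Gamma)$. One may split the first channel, the second, or neither, and the three results have different pure channels. Taking $K/3$ independent copies of this block completes the proof of Theorem 1. ∎

### C. The Corollaries

Both types involve a log-gamma source, so Corollary 1 follows from (c).

For Corollary 2, condition (4) is unchanged when sources or channels are rescaled. In the normalization of Section II-C, the matrix patterns of the two types are

$$(A_{ij},A_{ir};\,W_{ji},W_{ri})=(1,-1;\,1+\omega,\omega)\quad\text{and}\quad(1,0;\,1,1),$$

with all other entries of row $i$ of $\mathbf A$ and column $i$ of $\mathbf W$ equal to zero. Both satisfy (4).

Conversely, (4) gives $A_{ij}W_{ji}+A_{ir}W_{ri}=1$. Rescaling the two sources produces the first pattern if $A_{ir}W_{ri}=-\omega<0$, and the second if $A_{ir}=0$. Choosing $(S_j,S_r)$ to be $(\log G_1,\log G_2)$ or $(M,\Gamma)$, respectively, and the other sources logistic, gives a mixture that is not identifiable.

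Let $K=2$. By H1, $\mathbf A$ has at most one zero entry, and if it has one, its row satisfies (4). Otherwise, the products $A_{ir}W_{ri}$ take the values $A_{11}A_{22}/\det\mathbf A$ and $-A_{12}A_{21}/\det\mathbf A$. These sum to one, so both are positive exactly when $A_{11}A_{12}A_{21}A_{22}<0$. ∎
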